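# Nearly Lossless Manifold Embeddings from the Restricted Isometry Property at the Optimal Order

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yap, Wakin, and Rozell showed that a matrix with the Restricted Isometry Property (RIP) stably embeds a manifold once its column signs are randomized. Their theorem loses a factor of 64 in the conditioning, and its RIP order grows with the ambient dimension. We determine the order that is actually required. Suppose a matrix scales the squared norms of $S$-sparse vectors by factors in an arbitrary interval $[\alpha,\beta]$. We prove that, with probability $1-\rho$, its randomly signed version obeys the same bounds up to $\eta(\beta-\alpha)$ on all chords of a $K$-dimensional manifold, once $S$ is of order $K\log(2/\eta)+\log\nu+\log(1/\rho)$. Here $\nu$ is the volume of the manifold in units of its reach. Every term is necessary, and the leading constants on the last two are exact. The main tool is a Johnson–Lindenstrauss lemma for RIP matrices that loses nothing in the conditioning and has the optimal exponent.**

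***Index Terms*—Restricted Isometry Property, Manifold Embedding, Johnson–Lindenstrauss Lemma, Locally Positive Semidefinite Matrices**

## I. Introduction

Signal families with few degrees of freedom can often be compressed by a linear map that nearly preserves their pairwise distances. For sparse signals this guarantee is the Restricted Isometry Property (RIP), which is known for many structured and deterministic matrices. For signals on a low-dimensional manifold, it was first established for unstructured random projections [4], [5].

Yap, Wakin, and Rozell [1] connected the two models. They proved that if $\Phi\in\mathbb R^{M\times N}$ satisfies the RIP with conditioning $\epsilon/64$ and order

$$S\gtrsim K\log\frac{RVN}{\tau\epsilon}+\log\frac1\rho, \tag{1}$$

then randomizing its column signs gives, with probability $1-\rho$, an embedding of conditioning $\epsilon$. The manifold here has dimension $K$, volume $V$, reach $\tau$, and covering regularity $R$. They suspected that the dependence on $N$ could be removed. More broadly, one can ask how large the order must be, and how much of the conditioning must be given up.

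We answer both questions. The parameters $N$, $R$, and $\epsilon$ can all be removed from (1). The factor lost in the conditioning tends to one exponentially fast in $S/K$. The matrix need not be a near-isometry on sparse vectors, since any pair of lower and upper bounds is transferred. A converse shows that the resulting order is optimal in all parameters simultaneously.

The argument of [1] uses a theorem of Krahmer and Ward [3], which already loses a factor of four on finite sets. We replace it with an exact statement: a quadratic form that is nonnegative on $S$-sparse vectors is nonnegative at a random sign vector, except with probability $e^{-(\sqrt S-1)^2/2}$.

Section II fixes notation and reviews earlier work. Section III states the results, Section IV proves the embedding guarantee, and Section V lists open questions. The appendices contain a lemma on polynomials and the proof of optimality.

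## II. Background

Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $c,C$ denote positive absolute constants whose values may change. Throughout, $D=\operatorname{diag}(\zeta)$ with $\zeta$ uniform on $\{-1,1\}^N$.

### A. RIP and Stable Embeddings

We allow the two RIP bounds to be unrelated.

**Definition II.1.** *Let $\alpha\le\beta$ be real numbers. A matrix $\Phi\in\mathbb R^{M\times N}$ satisfies RIP-$(S;\alpha,\beta)$ if*

$$\alpha\|x\|^2\le\|\Phi x\|^2\le\beta\|x\|^2$$

*whenever $x$ is $S$-sparse, meaning that it has at most $S$ nonzero entries.*

We write $\Delta=\beta-\alpha$. The usual RIP-$(S,\delta)$ is RIP-$(S;1-\delta,1+\delta)$. The set of chord directions of $\mathcal M\subset\mathbb R^N$ is

$$U(\mathcal M)=\left\{\frac{x-y}{\|x-y\|}: x,y\in\mathcal M,\ x\neq y\right\}.$$

**Definition II.2.** *A matrix $\widehat\Phi$ embeds $\mathcal M$ with bounds $(a,b)$ if $a\le\|\widehat\Phi u\|^2\le b$ for every $u\in U(\mathcal M)$.*

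A stable embedding with conditioning $\epsilon\in(0,1)$, in the sense of [1], is one with bounds $((1-\epsilon)^2,(1+\epsilon)^2)$. Bounds $(1-\epsilon,1+\epsilon)$ therefore suffice for it.

### B. Manifold Characteristics

By a manifold we mean a smooth compact submanifold $\mathcal M\subset\mathbb R^N$ without boundary, of dimension $K\ge1$. Its tangent space at $x$ is $\mathrm{Tan}_x$. Its *reach* $\tau$ is the largest number such that every point at distance less than $\tau$ from $\mathcal M$ has a unique nearest point in $\mathcal M$. The condition number used in [1] is $1/\tau$.

Let $V$ be the volume of $\mathcal M$, and let $\omega_K$ be the volume of the unit ball of $\mathbb R^K$. The *normalized volume* of $\mathcal M$ is the scale-invariant quantity

$$\nu=\frac{V}{\omega_K\tau^K}.$$

Since $\omega_K\ge K^{-K/2}$, we have $\log\nu\le K\log(\sqrt K\,V^{1/K}/\tau)$. We use three standard facts.

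- **(F1)** [12, Theorem 4.18] The reach is at least $t$ if and only if $\operatorname{dist}(y-x,\mathrm{Tan}_x)\le\|y-x\|^2/(2t)$ for all $x,y\in\mathcal M$.
- **(F2)** [13, Proposition 6.1] Unit-speed geodesics satisfy $\|\gamma''\|\le1/\tau$.
- **(F3)** [13, Lemma 5.3] For $x\in\mathcal M$ and $s\le\tau/4$, the part of $\mathcal M$ in the open Euclidean ball of radius $s$ about $x$ has volume at least $(1-s^2/(4\tau^2))^{K/2}\omega_Ks^K$.

### C. Related Work

The closest results are [1] and its journal version [2]. The latter loses a factor of 42 in the conditioning of squared norms, and its order still grows like $K\log(N/\epsilon)$. Both rest on the following theorem.

**Theorem II.1** [3]. *Let $E\subset\mathbb R^N$ be finite and $0<\rho<1$. Suppose $\Phi$ satisfies RIP-$(S,\delta)$ with $\delta<1/4$ and $S\ge40\log(4|E|/\rho)$. With probability at least $1-\rho$, every $x\in E$ satisfies $\big|\|\Phi Dx\|^2-\|x\|^2\big|\le4\delta\|x\|^2$.*

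For random projections and subgaussian matrices, chaining removes the dependence on $N$ [5], [6], [7]. It is remarked in [2] that chaining should do the same for RIP matrices. Our covering and chaining steps follow these works. Chaining Theorem II.1 would, however, retain its constant-factor loss and its restriction to near-isometries.

Oymak, Recht, and Soltanolkotabi [8], and later Mendelson [9], embed arbitrary sets under a *multiresolution* RIP. Iwen, Schmidt, and Tavakoli [10] apply this approach to manifolds, including those with boundary, by bounding the Gaussian width $w$ of $U(\mathcal M)$. The multiresolution hypothesis asks for conditioning of order $\epsilon/w$ at constant sparsity, and for bounded conditioning at sparsity $w^2/\epsilon^2$. Neither follows from the RIP of order $O(w^2)$ and conditioning $O(\epsilon)$. These theorems also lose unspecified constant factors. Chiclana [11] treats structured cones with a different ensemble, again up to constant factors.

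Our replacement for Theorem II.1 draws on three earlier ideas. Blekherman, Dey, Shu, and Sun [14] study locally positive semidefinite matrices through the signs of the coefficients of the characteristic polynomial, and their extremal matrix underlies our examples. Following a logarithmic derivative through repeated differentiation is in the spirit of the barrier arguments of Marcus, Spielman, and Srivastava [16]. Analyzing a conditioned product measure by the entropy chain rule and Pinsker's inequality is Marton's method [17].

## III. Main Result

For $0<\eta\le1$ and $0<\rho<1$, define

$$S_0(\eta)=\left(1+\sqrt{4\log\nu+8K\log\frac{192}{\eta}+2\log\frac4\rho}\,\right)^2. \tag{2}$$

**Theorem III.1.** *Let $\mathcal M\subset\mathbb R^N$ be a $K$-dimensional manifold of normalized volume $\nu$. Suppose $\Phi$ satisfies RIP-$(S;\alpha,\beta)$ with $S\ge S_0(\eta)$. Then, with probability at least $1-\rho$,*

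$$\alpha-\eta\Delta\le\|\Phi Du\|^2\le\beta+\eta\Delta\qquad\text{for all }u\in U(\mathcal M). \tag{3}$$

To state the converse, fix any $0\le\alpha<\beta$ and allow any $\eta>0$. Let $S^*=S^*(K,\nu,\eta,\rho)$ be the least integer $S\ge2$ with the following property. For all $M,N$, every $\Phi$ satisfying RIP-$(S;\alpha,\beta)$, and every $K$-dimensional manifold of normalized volume at most $\nu$, (3) holds with probability at least $1-\rho$.

**Theorem III.2** (Optimality). *There is an absolute constant $C_*$ such that the following hold for $K\ge1$, $\nu\ge C_*^K$, $\eta>0$, and $0<\rho\le1/2$.*

*(i) Up to absolute constant factors,*

$$S^*\asymp1+\frac{K\log(2+1/\eta)+\log\nu+\log(1/\rho)}{1+\eta}.$$

*(ii) If $\eta$ is fixed and $\log(\nu/\rho)/K\to\infty$, then*

$$S^*=(1+o(1))\,\frac{4\log\nu+2\log(1/\rho)}{1+\eta}.$$

Part (i) covers large $\eta$, so accepting a constant loss such as the factor 64 in [1] saves only a constant factor in the order. It also shows that no finite order permits $\eta=0$ for all of these manifolds. For finite sets, by contrast, no loss is needed.

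**Theorem III.3** (Lossless Johnson–Lindenstrauss lemma). *Suppose $\Phi$ satisfies RIP-$(S;\alpha,\beta)$. For every $x\in\mathbb R^N$, each of the events*

$$\|\Phi Dx\|^2<\alpha\|x\|^2\qquad\text{and}\qquad\|\Phi Dx\|^2>\beta\|x\|^2$$

*has probability at most $e^{-(\sqrt S-1)^2/2}$. Consequently, if $E$ is finite and*

$$S\ge\left(1+\sqrt{2\log(2|E|/\rho)}\right)^2,$$

*then with probability at least $1-\rho$ we have $\alpha\|x\|^2\le\|\Phi Dx\|^2\le\beta\|x\|^2$ for all $x\in E$.*

Relative to Theorem II.1, the factor 4 becomes 1 and the constant 40 becomes $2+o(1)$. The exponent is optimal. Indeed, for $0\le\alpha<\beta$, take $\Phi^T\Phi=\alpha I+(\Delta/S)\mathbf 1\mathbf 1^T$ and $x=\mathbf 1/\sqrt N$. As $N\to\infty$, the probability of the second event tends to $\mathbb P\{g^2>S\}=e^{-(1+o(1))S/2}$, where $g$ is standard Gaussian.

In the corollaries below, $\mathcal M$ is as in Theorem III.1, $0<\epsilon<1$, and

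$$H=K+\max\{\log\nu,0\}+\log(1/\rho).$$

Each conclusion holds with probability at least $1-\rho$.

**Corollary III.1** (Standard RIP). *If $\Phi$ satisfies RIP-$(S,\delta)$ with $S\ge CH$, then*

$$\sup_{u\in U(\mathcal M)}\big|\|\Phi Du\|^2-1\big|\le\delta\left(1+e^{-S/(32K)}\right).$$

*In particular, RIP-$(S,\epsilon/2)$ gives a stable embedding with conditioning $\epsilon$.*

To see this, take $\eta=\frac12e^{-S/(32K)}$. The inequality $(1+\sqrt t)^2\le2+2t$ gives $S_0(\eta)\le S/2+O(H)$, so Theorem III.1 applies. This corollary is the direct strengthening of the main theorem of [1].

**Corollary III.2** (Poorly conditioned matrices). *If $\Phi$ satisfies RIP-$(S;\alpha,\beta)$ with $\alpha>0$ and $S\ge C(H+K\log(\beta/\alpha))$, then $\Phi D$ embeds $\mathcal M$ with bounds $(\alpha/2,\beta+\alpha/2)$.*

Here we take $\eta=\alpha/(2\beta)$. Theorem II.1, even after rescaling, gives no lower bound once $\beta/\alpha\ge5/3$.

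**Corollary III.3** (Deterministic matrices). *Suppose the columns of $\Phi$ are unit vectors whose pairwise inner products are at most $\mu\le c\epsilon/H$ in absolute value. Then $\Phi D$ is a stable embedding of $\mathcal M$ with conditioning $\epsilon$. The normalized binary matrices of [18] achieve this with $M=O(\epsilon^{-2}H^2\log^2N)$.*

Gershgorin's theorem gives RIP-$(S,(S-1)\mu)$, so Corollary III.1 applies. For a prime $q$ and an integer $0<d<q$, the construction of [18] has $q^2$ rows, $q^{d+1}$ columns, and $\mu\le d/q$. We take $d=\lceil\log_2N\rceil$ and $q$ of order $Hd/\epsilon$, and keep $N$ columns.

The corresponding bound in [1] has the right side of (1) in place of $H$. Verifying the multiresolution hypothesis of [8] by the same coherence estimate would require $\mu$ of order $\epsilon^2/w^2$. For random ensembles already known to satisfy that hypothesis, we do not claim a better order for the number of rows.

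## IV. Proof of Main Result

We first cover $U(\mathcal M)$ at every resolution. We then prove Theorem III.3. Finally, we apply it without loss to one covering set and control the approximation error with the finer ones.

### A. Covering Set

The separation of short and long chords below follows [4], [5], [6].

**Lemma IV.1.** *For $0<r\le1$, there is a set $T\subset U(\mathcal M)$ with $|T|\le\nu^2(12/r)^{4K}$ such that every point of $U(\mathcal M)$ is within distance $r$ of $T$.*

*Proof:* Rescale so that $\tau=1$, and put $\ell=r/4$ and $s=\ell^2/4=r^2/64$. Let $A$ be a maximal $s$-separated subset of $\mathcal M$. The open balls of radius $s/2$ about its points are disjoint. By (F3), each contains volume at least $\omega_K(r^2/144)^K$ of $\mathcal M$. Hence $|A|\le\nu(12/r)^{2K}$, and $T=U(A)$ has the stated size.

We repeatedly use the inequality

$$\left\|\frac a{\|a\|}-\frac b{\|b\|}\right\|\le\frac{2\|a-b\|}{\|a\|}\qquad(a,b\ne0).$$

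Consider a chord of length at least $\ell$. Moving its endpoints to nearest points of $A$ changes it by at most $\ell^2/2$. Its direction is therefore within $\ell$ of $T$.

Now let $u$ be the direction of a chord $y-x$ of length less than $\ell$. By (F1), $u$ is within $\ell/2$ of $\mathrm{Tan}_x$, and hence within $\ell$ of a unit vector $v\in\mathrm{Tan}_x$. Follow the geodesic from $x$ in direction $v$ for time $2\ell$, reaching $y'$. By (F2), $\|y'-x-2\ell v\|\le2\ell^2$. The chord $y'-x$ thus has length at least $\ell$, and its direction is within $2\ell$ of $v$. By the previous case, $u$ is within $4\ell=r$ of $T$. ∎

Taking $r=1$ shows that $\nu^2\,12^{4K}\ge1$. In particular, (2) is well defined and exceeds 2.

### B. Random Signs

Following [14], call a symmetric matrix $B$ *$S$-locally positive semidefinite* if $x^TBx\ge0$ for all $S$-sparse $x$. This property is preserved by $B\mapsto\Lambda B\Lambda$ for any diagonal $\Lambda$.

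For a real-rooted polynomial $p$ with $p(0)>0$, call $t\ge0$ *admissible* if $p>0$ on $[0,t]$, and define

$$\kappa(p)=\sup_{t\text{ admissible}}\frac{tp'(t)}{p(t)}.$$

**Lemma IV.2.** *Let $S\ge1$. If $p$ is real-rooted and its coefficients of degrees $0,1,\dots,S$ are positive, then $\kappa(p)\ge(\sqrt S-1)^2$.*

*Proof:* See Appendix A. ∎

It follows that a random vector on which a locally positive semidefinite form has negative mean must be far from every isotropic vector.

**Lemma IV.3.** *Let $B\in\mathbb R^{N\times N}$ be $S$-locally positive semidefinite, where $1\le S\le N$. Let $Y,Z$ be square-integrable random vectors with $\mathbb E\,Y^TBY<0$ and $\mathbb E\,ZZ^T=I$. Then*

$$\mathbb E\|Y-Z\|^2\ge(\sqrt S-1)^2.$$

*Proof:* Adding a small positive multiple of $I$ to $B$ preserves the hypotheses. We may therefore assume that all principal minors of size at most $S$ are positive.

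The polynomial $p(t)=\det(I+tB)$ is real-rooted, and its coefficient of degree $k$ is the sum of the principal minors of size $k$. Lemma IV.2 thus applies to $p$.

For admissible $t$, the matrix $I+tB$ is positive definite. Minimizing over $y$ shows that, for all $y,z$,

$$t\,y^TBy+\|y-z\|^2\ge z^T\left(I-(I+tB)^{-1}\right)z.$$

Substituting $Y,Z$ and taking expectations gives

$$\mathbb E\|Y-Z\|^2\ge\operatorname{tr}\left(I-(I+tB)^{-1}\right)=\frac{tp'(t)}{p(t)}.$$

Now take the supremum over admissible $t$. ∎

On the other hand, a sign vector conditioned on an event that is not too rare is close to an isotropic vector, after a diagonal rescaling. Comparing the two facts gives the key estimate.

**Lemma IV.4.** *If $B$ is $S$-locally positive semidefinite, then*

$$\mathbb P\{\zeta^TB\zeta<0\}\le e^{-(\sqrt S-1)^2/2}.$$

*Proof:* Let $\Omega=\{z\in\{-1,1\}^N:z^TBz<0\}$ and $P=2^{-N}|\Omega|$. We may assume that $\Omega$ is nonempty, which forces $S<N$. Let $\xi$ be uniform on $\Omega$, and set

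$$m_i=\mathbb E[\xi_i\mid\xi_1,\dots,\xi_{i-1}],\qquad\sigma_i=\sqrt{1-\mathbb E m_i^2}.$$

By Pinsker's inequality, a random sign with mean $m$ has entropy at most $\log2-m^2/2$. The entropy of $\xi$ is $\log|\Omega|$, so the chain rule gives

$$\sum_{i=1}^N\mathbb Em_i^2\le2\log(1/P). \tag{4}$$

Fix $s>0$. We define a random vector $Z$ and a deterministic invertible diagonal matrix $\Lambda$ as follows.

- If $\sigma_i>0$, let $Z_i=(\xi_i-m_i)/\sigma_i$ and $\Lambda_{ii}=\sigma_i$. Then $\mathbb EZ_i^2=1$ and $\mathbb E\xi_iZ_i=\sigma_i$. Hence $\mathbb E(\Lambda_{ii}\xi_i-Z_i)^2=1-\sigma_i^2=\mathbb Em_i^2$.
- If $\sigma_i=0$, let $Z_i$ be a new independent uniform sign, and let $\Lambda_{ii}=s$. Then $\mathbb E(\Lambda_{ii}\xi_i-Z_i)^2=1+s^2=\mathbb Em_i^2+s^2$.

Martingale differences are orthogonal, so $\mathbb E\,ZZ^T=I$.

Put $Y=\Lambda\xi$ and $\widetilde B=\Lambda^{-1}B\Lambda^{-1}$. This matrix is $S$-locally positive semidefinite, and $Y^T\widetilde BY=\xi^TB\xi<0$ always. Lemma IV.3 and (4) yield

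$$(\sqrt S-1)^2\le\mathbb E\|Y-Z\|^2\le2\log(1/P)+Ns^2.$$

Letting $s\to0$ completes the proof. ∎

*Proof of Theorem III.3:* Let $X=\operatorname{diag}(x)$, so that $Dx=X\zeta$. Apply Lemma IV.4 to $X(\Phi^T\Phi-\alpha I)X$ and to $X(\beta I-\Phi^T\Phi)X$. The statement about $E$ follows by a union bound. ∎

### C. Embedding Guarantee

The finer covering sets require higher RIP orders. These follow from the given order by averaging over principal submatrices, a device also used in [15].

**Lemma IV.5.** *Let $S'\ge S\ge2$ be integers, and put $\chi=(S'-S)/(S-1)$. Then RIP-$(S;\alpha,\beta)$ implies RIP-$(S';\alpha-\chi\Delta,\beta+\chi\Delta)$.*

*Proof:* Let $B$ be either $\Phi^T\Phi-\alpha I$ or $\beta I-\Phi^T\Phi$. Its diagonal entries lie in $[0,\Delta]$. Suppose $x$ has $k$ nonzero entries, where $S<k\le S'$, and put $d=\sum_iB_{ii}x_i^2$. Restricting $x$ to a uniformly random $S$-subset $J$ of its support gives

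$$0\le\mathbb E\,x_J^TBx_J=\frac Sk\left(d+\frac{S-1}{k-1}\,(x^TBx-d)\right).$$

Hence $x^TBx\ge-\frac{k-S}{S-1}d\ge-\chi\Delta\|x\|^2$. ∎

*Proof of Theorem III.1:* Set

$$r=\frac\eta{16},\qquad n=\nu^2\left(\frac{12}{r}\right)^{4K},\qquad Q=D\Phi^T\Phi D-\frac{\alpha+\beta}{2}I.$$

We must show that $|u^TQu|\le\Delta/2+\eta\Delta$ on $U(\mathcal M)$. The hypothesis $S\ge S_0(\eta)$ says that

$$e^{-(\sqrt S-1)^2/2}\le\frac{\rho}{4n}.$$

For $j\ge0$, let $T_j$ be the covering set of Lemma IV.1 at resolution $r^{j+1}$. Since $\nu^2\,12^{4K}\ge1$, we have $|T_j|\le n^{j+1}$. By Theorem III.3, outside an event of probability at most $\rho/2$,

$$|v^TQv|\le\Delta/2\qquad\text{for all }v\in T_0. \tag{5}$$

For an integer $\ell\ge1$, use Lemma IV.5 with $S'=\ell S$, so that $\chi\le2(\ell-1)$. Then apply Theorem III.3 at order $\ell S$. Because $\sqrt{\ell S}-1\ge\sqrt\ell(\sqrt S-1)$, every fixed $x$ satisfies

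$$\mathbb P\left\{|x^TQx|>2\ell\Delta\|x\|^2\right\}\le2\left(\frac{\rho}{4n}\right)^{\ell}. \tag{6}$$

For unit vectors $a,b$ we have

$$4a^TQb=(a+b)^TQ(a+b)-(a-b)^TQ(a-b),\qquad\|a+b\|^2+\|a-b\|^2=4.$$

Applying (6) to $a\pm b$ and using homogeneity gives, for arbitrary fixed $a,b$,

$$\mathbb P\left\{|a^TQb|>2\ell\Delta\|a\|\|b\|\right\}\le4\left(\frac{\rho}{4n}\right)^{\ell}.$$

For $j\ge1$, apply this with $\ell=2j+1$, $a=v-v'$, and $b=v+v'$, where $(v,v')\in T_j\times T_{j-1}$. There are at most $n^{2j+1}$ such pairs. Thus, outside an event of probability at most $4(\rho/4)^{2j+1}\le16^{-j}\rho$, all of them satisfy

$$|v^TQv-v'^TQv'|\le4(2j+1)\Delta\|v-v'\|. \tag{7}$$

The total failure probability in (5) and (7) is at most $\rho/2+\rho/15<\rho$.

Suppose that (5) and (7) hold, and let $u\in U(\mathcal M)$. Choose $u_j\in T_j$ with $\|u-u_j\|\le r^{j+1}$. Then $u_j\to u$ and $\|u_j-u_{j-1}\|\le(1+r)r^j$. Telescoping gives

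$$|u^TQu|\le\frac\Delta2+4\Delta(1+r)\sum_{j\ge1}(2j+1)r^j=\frac\Delta2+\frac{4(1+r)(3-r)}{(1-r)^2}\,r\Delta.$$

For $r\le1/16$, the last term is at most $15r\Delta\le\eta\Delta$. This proves (3). ∎

## V. Conclusions and Future Work

Random column signs transfer RIP bounds exactly to finite sets. They transfer the same bounds to manifolds with a loss that decays exponentially in $S/K$. The required order is now known up to absolute constants, and to first order when the volume or the confidence level dominates. In particular, it does not depend on the ambient dimension, as the authors of [1] suspected.

Two questions remain. We have not determined the best constant in the term $K\log(1/\eta)$. Also, the examples that force this term use many small bumps. It would be interesting to know whether subspaces, or algebraic sets of bounded degree, admit $\eta=0$ at an order proportional to their dimension.

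## Appendix A: Proof of Lemma IV.2

Write $p(t)=p(0)\prod_i(1+t\lambda_i)$ with real $\lambda_i$. A number $t\ge0$ is admissible exactly when all the factors are positive. In particular, $0\le\kappa(p)\le\deg p$.

We use induction on $S$, the case $S=1$ being trivial. Let $S\ge2$. The derivative $p'$ is real-rooted and satisfies the hypothesis with $S-1$, so $(1+\sqrt{\kappa(p')})^2\ge S-1$. Moreover $\kappa(p')>0$, because $p''(0)>0$. It therefore suffices to prove that

$$\left(1+\sqrt{\kappa(p)}\right)^2\ge1+(1+\sqrt g)^2 \tag{8}$$

whenever $t$ is admissible for $p'$ and $g=tp''(t)/p'(t)>0$.

Fix such a $t$. Since $p$ increases on $[0,t]$, this $t$ is also admissible for $p$. Put

$$a_i=\frac{t\lambda_i}{1+t\lambda_i},\qquad f=\sum_ia_i,\qquad w=\Big(\sum_ia_i^2\Big)^{1/2}.$$

Then $f=tp'(t)/p(t)>0$ and $f^2-w^2=t^2p''(t)/p(t)$. Hence

$$g=f-\frac{w^2}{f},\qquad0<w<f.$$

If $w^2\ge f$, then $\kappa(p)\ge f\ge g+1$, which implies (8).

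Suppose instead that $w^2<f$. Define

$$b=(1+w)\left(1+\frac fw\right),\qquad z=\sqrt{\frac{1+w}{1+f/w}}\in(0,1),\qquad u=\frac{1-z}{w}>0.$$

For each $i$ we have $1+ua_i\ge1-uw=z>0$. The identity

$$1+(1+u)t\lambda_i=(1+t\lambda_i)(1+ua_i)$$

then shows that $(1+u)t$ is admissible for $p$. Evaluating at this point gives

$$\begin{aligned}
\kappa(p)&\ge(1+u)\sum_i\frac{a_i}{1+ua_i}
=(1+u)\left(f-u\sum_i\frac{a_i^2}{1+ua_i}\right)\\
&\ge(1+u)\left(f-\frac{uw^2}{z}\right)
=(1+w-z)\left(1+\frac fw-\frac1z\right)
=(\sqrt b-1)^2.
\end{aligned}$$

Thus $(1+\sqrt{\kappa(p)})^2\ge b$. Finally, let $q=w/f\in(0,1)$, so that $g=f(1-q^2)$. By the Cauchy–Schwarz inequality,

$$b-1=f+w+\frac fw=\frac g{1-q}+\frac1q\ge(\sqrt g+1)^2.$$

This proves (8). ∎

## Appendix B: Proof of Theorem III.2

Write $L=4\log\nu+2\log(1/\rho)$.

### A. Upper Bounds

Fix $0<\lambda<1$, and set

$$\theta=\frac{(1-\lambda)\eta}{1+2\eta},\qquad S=1+\left\lceil\frac{S_0(\theta)}{1+\lambda\eta}\right\rceil,\qquad S'=\max\{S,\lceil S_0(\theta)\rceil\}.$$

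Then $\chi=(S'-S)/(S-1)\le\lambda\eta$. Apply Lemma IV.5, followed by Theorem III.1 at order $S'$ with tolerance $\theta$. The total loss is at most $(\chi+\theta(1+2\chi))\Delta\le\eta\Delta$. Therefore

$$S^*\le2+\frac{S_0(\theta)}{1+\lambda\eta}.$$

Taking $\lambda=1/2$ gives the upper bound in (i). In the regime of (ii), $S_0(\theta)=(1+o(1))L$ for each fixed $\lambda$. Letting $\lambda\to1$ gives the upper bound there.

### B. A Family of Manifolds

**Lemma B.1.** *There is an absolute constant $C_1$ with the following property. Let $h>0$, $\bar h=\max\{1,h\}$, and $\nu\ge(C_1\bar h^2)^K$. There are integers $N_0$ and $m\ge2$, with*

$$m\ge\nu\,(C_1\bar h^2)^{-K}\min\{1,h\}^{-K/2},$$

*and a connected $K$-dimensional manifold in $\mathbb R^{N_0}\times\mathbb R^m$ of normalized volume at most $\nu$ that contains points $(p_a,he_a)$, $a=1,\dots,m$. Here $\|p_a\|=1$ and the $e_a$ are the coordinate vectors.*

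*Proof:* We use the bounds $\omega_K\le\operatorname{vol}(\mathbb S^K)\le4^K\omega_K$ for the unit sphere.

Let $k$ be an odd positive integer and put $s=\sqrt{\min\{1,h\}/k}$. Choose a maximal $s$-separated set $z_1,\dots,z_m$ in $\mathbb S^K$. The caps of Euclidean radius $s\le1$ about these points cover the sphere, and each has volume at most $\omega_K(2s)^K$. Hence $m\ge\max\{2,(2s)^{-K}\}$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ with $\varphi(0)=1$ and $\varphi=0$ on $[1/5,\infty)$. On $\mathbb S^K$, define

$$F(x)=\left(x^{\otimes k},\ h\sum_{a=1}^m\varphi\left(\frac{\|x-z_a\|^2}{s^2}\right)e_a\right).$$

The summands have disjoint supports. Thus $F(z_a)=(z_a^{\otimes k},he_a)$ and $\|F\|\le2\bar h$.

Let $\gamma$ be a unit-speed great circle. Differentiating $\langle\gamma(t)^{\otimes k},\gamma(t')^{\otimes k}\rangle=\cos^k(t-t')$ shows that the first two derivatives of $\gamma^{\otimes k}$ have norms $\sqrt k$ and $\sqrt{3k^2-2k}$. The first two derivatives of the second component of $F\circ\gamma$ have norms at most $Ch/s$ and $Ch/s^2$. Therefore

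$$\sqrt k\le\|(F\circ\gamma)'\|\le C\bar h\sqrt k,\qquad\|(F\circ\gamma)''\|\le C\bar hk. \tag{9}$$

If $x,y\in\mathbb S^K$ are at geodesic distance $d$, then

$$\|F(x)-F(y)\|^2\ge2-2\cos^kd\ge c\min\{1,kd^2\}.$$

Here we used $\cos d\le e^{-d^2/2}$ for $d\le\pi/2$, and the oddness of $k$ for $d>\pi/2$. So $F$ is an injective immersion, and its image is a manifold. Taylor's theorem, (9), and the bound on $\|F\|$ give

$$\operatorname{dist}\left(F(y)-F(x),\mathrm{Tan}_{F(x)}\right)\le C\bar h\min\{1,kd^2\}.$$

By (F1), the reach is at least $c/\bar h$. By (9), the volume is at most $(C\bar h\sqrt k)^K\omega_K$. The normalized volume is therefore at most $(C_0\bar h^2\sqrt k)^K$ for an absolute constant $C_0$.

Set $C_1=4C_0$, and let $k$ be the largest odd integer for which this last bound is at most $\nu$. Since $k+2\le3k$, we have $k^{K/2}\ge\nu(2C_0\bar h^2)^{-K}$. The claimed bound on $m$ now follows from $m\ge(2s)^{-K}$. ∎

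### C. Lower Bounds

Take the manifold of Lemma B.1. Embed $\mathbb R^m$ isometrically in $\mathbb R^{mn}$ by sending $e_a$ to $w_a$, the unit-norm indicator of the $a$th block of $n$ coordinates. With $S=S^*$, choose $\Phi$ so that

$$\Phi^T\Phi=\beta I_{N_0}\oplus\left(\alpha I_{mn}+\frac\Delta S\mathbf 1\mathbf 1^T\right).$$

This matrix satisfies RIP-$(S;\alpha,\beta)$, because $(\mathbf 1^Ty)^2\le S\|y\|^2$ for $S$-sparse $y$.

Let $G_a=\mathbf 1^TDw_a$, where $D$ is restricted to the last $mn$ coordinates. For $a\ne b$, the chord $x=(p_a-p_b,\,h(w_a-w_b))$ satisfies $\|x\|^2\le4+2h^2$ and

$$\|\Phi Dx\|^2-\beta\|x\|^2=2h^2\Delta\left(\frac{(G_a-G_b)^2}{2S}-1\right).$$

Consequently, (3) fails whenever

$$\max_{a,b}\frac{(G_a-G_b)^2}{2}>S\left(1+\eta+\frac{2\eta}{h^2}\right). \tag{10}$$

As $n\to\infty$, the $G_a$ converge jointly in distribution to independent standard Gaussians $g_a$. Suppose $m/\sqrt\rho$ is large. Put $m'=\lfloor m/2\rfloor$, and define $t>0$ by $\mathbb P\{g_1>t\}=2\sqrt\rho/m'$. The Gaussian tail asymptotics give

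$$2t^2=(1+o(1))\left(4\log m+2\log(1/\rho)\right)\qquad\text{as }m/\sqrt\rho\to\infty.$$

Consider the event that one of the first $m'$ Gaussians exceeds $t$ and one of the next $m'$ is below $-t$. Its probability is at least $(1-e^{-2\sqrt\rho})^2$, which exceeds $\rho$ for $0<\rho\le1/2$. For large $n$, the left side of (10) therefore exceeds $2t^2$ with probability greater than $\rho$. By the definition of $S^*$,

$$S^*\ge(1-o(1))\,\frac{4\log m+2\log(1/\rho)}{1+\eta+2\eta/h^2}\qquad\text{as }m/\sqrt\rho\to\infty. \tag{11}$$

The error term is uniform in the other parameters.

*Part (i).* Take $h=\min\{1,\sqrt\eta\}$, so that the denominator in (11) is at most $3(1+\eta)$. If $C_*\ge\max\{4,C_1^2\}$, Lemma B.1 gives

$$m\ge\sqrt\nu\,\max\{1,1/\eta\}^{K/4}\ge\sqrt{C_*}.$$

For sufficiently large $C_*$, the factor $1-o(1)$ in (11) is thus at least $1/2$. Hence

$$S^*\ge\frac{\log\nu+\frac K2\log\max\{1,1/\eta\}+\log(1/\rho)}{3(1+\eta)}.$$

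Together with $S^*\ge2$ and $K\log3\le\log\nu$, this proves (i).

*Part (ii).* Fix $h\ge1$. If $\nu\ge(C_1h^2)^K$, then $\log m\ge\log\nu-o(L)$, and (11) gives

$$S^*\ge(1-o(1))\,\frac{L}{1+\eta+2\eta/h^2}. \tag{12}$$

If $\nu<(C_1h^2)^K$, then $\log\nu=o(L)$. In this case take $N_0=0$ and $m=2$, and use a unit $K$-sphere in $\mathbb R^{2n}$ with antipodal points $\pm u$, where $u=(w_1-w_2)/\sqrt2$. Its normalized volume is at most $4^K\le\nu$. For the matrix above,

$$\|\Phi Du\|^2=\alpha+\frac{\Delta(G_1-G_2)^2}{2S},$$

so (3) fails when $(G_1-G_2)^2/2>S(1+\eta)$. The same Gaussian estimate yields $S^*\ge(1-o(1))\,2\log(1/\rho)/(1+\eta)$, which again implies (12).

Since $h$ can be taken arbitrarily large, (ii) follows. ∎
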